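# Nested Decision Lists and the Cost of Balancing De Morgan Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a Boolean formula must grow when its depth is reduced. By results of Bshouty, Cleve and Eberly and of Bonet and Buss, a De Morgan formula of size $n$ can be brought to depth $C\log n$ at size $O(n^{1+O(1/\log C)})$, for all sufficiently large $C$. We prove that this is optimal up to the constant in the exponent: some read-once functions require size $\Omega(n^{1+\Omega(1/\log C)})$, where $C$ may depend on $n$. These functions are obtained by nesting 1-decision lists. The lower bound holds over every finite basis of unate gates, so it allows negation and majority, but not exclusive-or. It follows that some read-once functions of $n$ variables need De Morgan circuits of depth $(1+\Omega(1))\log_2 n$, and that the best product of size and depth is $n2^{\Theta(\sqrt{\log n})}$ in the worst case.

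**Keywords**: Decision lists, read-once functions, formula size, formula depth, size-depth tradeoff, shrinkage

## 1 Introduction

A 1-decision list [16] tests literals one after another and returns the value attached to the first one that is true. Eiter, Ibaraki and Makino [10] gave several characterizations of these functions. In particular, they are the functions represented by *linear read-once* formulas, such as

$$z_0\vee(\overline z_1\wedge(z_2\vee(\overline z_3\wedge\cdots))).$$

Such a formula is as small as possible, but also as deep as possible. To make it shallow, one has to read variables repeatedly. Every read-once formula is built by nesting formulas of this kind, and an arbitrary formula is a read-once formula with some variables identified. We are thus led to a basic question on formulas: how much size has to be paid for small depth?

Spira [18] and, for arithmetic expressions, Brent [4] showed that a formula of size $n$ can be *balanced*, i.e., brought to depth $O(\log n)$, at polynomial size. Bshouty, Cleve and Eberly [5] reduced the size to $n^{1+\varepsilon}$ for every $\varepsilon>0$, and Bonet and Buss [1] gave a simpler proof for Boolean formulas. The depth in these constructions is $2^{O(1/\varepsilon)}\log n$. This leaves open whether size $n^{1+o(1)}$ is possible at logarithmic depth, and whether the exponential dependence on $1/\varepsilon$ is needed.

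The classical lower bounds concern a single alternating list, also called an AND-OR path. Commentz-Walter [8] proved that for monotone formulas, the product of its size and depth is of order at least $n\log^2 n$. For formulas with negations, Commentz-Walter and Sattler [9] exceeded the trivial order $n\log n$ by a more slowly growing factor. Khrapchenko [14] derived from this a depth bound slightly above $\log n$; see [2, 3] for accounts of these results. A single list cannot give much more. It has formulas of size $O(n\log n)$ and depth $\log n+\log\log n+O(1)$ [11].

A related question is whether the minimum depth of a function can exceed the logarithm of its formula size by a constant factor. Sergeev [17] obtained the factor $1.06$ for monotone formulas. We know of no earlier factor above 1 for the De Morgan basis $\{\wedge,\vee,\neg\}$.

In this paper, we show that the costs of balancing multiply when decision lists are nested. This determines the worst-case tradeoff up to the constant in the exponent. The following lower bounds hold over the De Morgan basis, and more generally over all unate gates of fan-in at most $q$. The constant $c>0$ depends only on $q$.

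- For all $n\ge2$ and $C\ge2$, some read-once function of $n$ variables requires size at least $\frac12n^{1+c/\log C}$ at depth $C\log n$. The known construction achieves size $2n^{1+2/\log C}$ for $C\ge64$ (Theorem 4.1).

- There is one explicit sequence of read-once functions for which all formulas of depth $O(\log n)$ have size $n^{1+\Omega(1)}$ (Corollary 4.4).

- Some read-once functions of $n$ variables require depth $(1+c)\log_q n-1$, even for circuits of unrestricted size (Corollary 4.5).

- The least product of size and depth is $n2^{\Theta(\sqrt{\log n})}$ in the worst case. If each variable may be read $k$ times, for a constant $k\ge 2$, then the worst-case depth of read-once functions is $n^{\Theta(1/\log k)}$ (Corollaries 4.6 and 4.7).

The proof is a shrinkage argument. This method goes back to Subbotovskaya [19], and Chockler and Zwick [7] showed that the unate bases are exactly the finite complete bases with nontrivial shrinkage. As in Håstad's depth hierarchy theorem [13], a random restriction removes one layer of the hard function at a time. Size alone cannot serve as the measure of progress, since the hard function is read-once. We therefore weight each leaf exponentially in its depth. We also exploit that a decision list ignores everything after its first true test. The restriction places a *decoy* in the ignored part, and a shallow formula cannot shield its leaves from decoys at all distances. The choice of these distances follows the multiscale graphs used for the maximum acyclic subgraph problem [6, 12].

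Section 2 introduces notation and the hard functions. Section 3 proves the lower bound for nested lists. In Section 4 we derive the general tradeoff and its consequences, and Section 5 lists open problems.

## 2 Preliminaries

We write $\log$ for $\log_2$. A Boolean function is *positive* if it is nondecreasing in each argument. It is *unate* if it becomes positive after negating some arguments. For example, $\wedge$, $\vee$, $\neg$ and all threshold functions are unate, while $\oplus$ is not.

The *size* of a formula is its number of occurrences of variables. The *depth* of a node is its distance from the root, and the depth of the formula is the maximum depth of a leaf. A formula is *read-$k$* if each variable occurs at most $k$ times. A function is *read-once* if it has a read-1 formula over $\{\wedge,\vee,\neg\}$.

Let $q\geq2$. A *$q$-formula* is either a constant or an ordered tree of the following kind. Its leaves are literals, and each inner node has between 2 and $q$ children and computes a positive function of them. Apart from degenerate gates, which can be deleted, 2-formulas are the De Morgan formulas with negations at the leaves.

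**Lemma 2.1** *A formula built from variables, constants and unate gates of fan-in at most $q$ is equivalent to a $q$-formula which retains a subset of the variable occurrences, none of them at greater depth than before.*

**Proof**. A unate gate and its complement are both positive gates with some inputs negated. Hence negations can be moved to the leaves. Fixing an input of a positive gate gives a positive gate. A positive gate with at most one input is a constant or the identity, and can be removed. $\Box$

Thus lower bounds for $q$-formulas apply to every unate basis of fan-in at most $q$.

A *context* $\psi$ is a $q$-formula in which exactly one leaf is a special unnegated variable $w$, called the *hole*. The hole does not count towards the size, and $\psi$ is positive in $w$. We write $\psi[\chi]$ for the result of substituting $\chi$ for $w$. A *piece* is a $q$-formula or a context. The lowest common ancestor of two leaves $x,y$ is denoted by $\mathrm{lca}(x,y)$.

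A function of two variables $x,w$ that is positive in $w$ equals $0$, $1$ or $w$ for each value of $x$. It is therefore one of

$$0,\quad 1,\quad w,\quad \ell,\quad \ell\wedge w,\quad \ell\vee w,\qquad\text{where }\ell\in\{x,\overline x\}.\tag{2.1}$$

For even $m$, let $a_m$ be the function of the alternating 1-decision list

$$(z_0,1),(z_1,0),(z_2,1),\ldots,(z_{m-1},0),(\top,1).$$

That is, $a_m=1$ if and only if the least $i$ with $z_i=1$ is even or does not exist. The *nested list* $f_{m,h}$ is defined recursively. The function $f_{m,0}$ is a single variable. To obtain $f_{m,h}$, replace each variable of $f_{m,h-1}$ by a copy of $a_m$ on its own *block* of $m$ new variables. The function $f_{m,h}$ is read-once and depends on all of its $m^h$ variables.

## 3 Size and Depth of Nested Decision Lists

### 3.1 Main result of this section

**Theorem 3.1** *For every $q\ge2$ there are $\delta\in(0,1)$ and a positive integer $K$ with the following property. Let $D\ge2$ and $h\ge1$ be integers, and let $m\ge D^K$ be a power of two. Then every $q$-formula of depth $d$ for $f_{m,h}$ has size at least*

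$$m^h\,2^{\,\delta h-d/D}.$$

The proof is completed at the end of Section 3.3. We fix $q$, $D$ and $m=2^L$, and use the following constants, which are not optimized:

$$\theta=\frac1{384q(q+1)},\quad \alpha=\frac{\theta}{360(q+1)^2},\quad \tau=\frac{\alpha^3}{2000},\quad \delta=\frac\tau2,\quad K=\lceil2^{14}\alpha^{-6}\rceil .$$

**Random restrictions.** The *successor* of a variable $x=z_p$ is the variable $x^+=z_{p+1}$ of the same block. Here $z_m$ is a dummy variable which occurs in no formula. A position $p$, and likewise the variable $z_p$, is *early* if $p<m/2$ and *late* otherwise.

A *dyadic interval of level $i$* is a set $\{j2^i,\ldots,(j+1)2^i-1\}\subseteq\{0,\ldots,m-1\}$. The lower and upper halves of such an interval $I$ are denoted by $I^-$ and $I^+$.

The random restriction $\rho$ treats the blocks independently, as follows.

1. Choose a *pivot* $p\in\{0,\ldots,m-1\}$. Each early position has probability $(1-\tau)/m$, and each late position has probability $(1+\tau)/m$. Leave $z_p$ free, and set $z_{p+1}=1$. We call $z_p$ *live*.

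2. Choose one of three modes, each with probability $1/3$.
   - *Plain*: there is no decoy.
   - *Far*: choose a *decoy* $r\in\{0,\ldots,m-1\}$ uniformly.
   - *Near*: choose $i\in\{1,\ldots,L\}$ uniformly, and take the dyadic interval of level $i$ containing $p$. Choose the decoy $r$ uniformly from the half of this interval that does not contain $p$.

3. If there is a decoy and $r\ge p+2$, assign independent uniform bits to $z_r$ and $z_{r+1}$. Set all remaining variables to 0.

In each block, $a_m$ becomes $z_p$ or $\overline z_p$. Hence $\rho$ always turns $f_{m,h}$ into $f_{m,h-1}$, up to the names and polarities of the variables.

**The potential.** Let $\lambda=2^{1/D}$. The *potential* of a piece $\psi$ is

$$\Phi(\psi)=\sum_u\lambda^{\mathrm{depth}(u)},$$

where $u$ ranges over the literal leaves other than the hole. Constants have potential 0.

A *reduct* of $\psi$ under $\rho$ is a piece that is equivalent to the restriction of $\psi$ by $\rho$. It may have a hole only if $\psi$ has one, and then at no greater depth. Let $\Phi_\rho(\psi)$ be the least potential of a reduct. We define the *surplus* of $\psi$ by

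$$\Delta(\psi)=(1-\delta)\Phi(\psi)-m\,\mathbf E\,\Phi_\rho(\psi).$$

Our aim is to show that all sufficiently large formulas have nonnegative surplus.

Reducts can be substituted into one another, and constants can then be removed as in Lemma 2.1. Hence, for a context $\psi$ with its hole at depth $e$, a positive gate $g$, and $q$-formulas $\chi,\chi_1,\ldots,\chi_k$,

$$\Delta(\psi[\chi])\ge\Delta(\psi)+\lambda^e\Delta(\chi),\qquad \Delta(g(\chi_1,\ldots,\chi_k))\ge\lambda\sum_{i=1}^k\Delta(\chi_i).\tag{3.1}$$

### 3.2 The effect of decoys

**Killing a variable.** Fix a piece $\psi$. For a variable $x\neq w$, let $\psi_x$ be the function of $x$ and $w$ obtained by setting $x^+=1$ and all other variables to 0. Call $x$ *active* if $x$ occurs exactly once in $\psi$, its successor occurs at most once, and $\psi_x$ depends on $x$. A variable that occurs once is identified with its leaf.

The *type* of an active variable $x$ consists of four items:

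- the parity of its position;
- which of the forms $\ell$, $\ell\wedge w$, $\ell\vee w$ the function $\psi_x$ has;
- the index of the child of $\mathrm{lca}(x,x^+)$ that leads to $x$, or 0 if $x^+$ does not occur;
- the index of the child of $\mathrm{lca}(x,w)$ that leads to $x$, or 0 if there is no hole.

There are at most $6(q+1)^2$ types. If distinct $x,y$ have the same type, then $x,x^+,y,y^+$ are four different variables. In this situation, we say that $y$ *kills* $x$ if some assignment to $y,y^+$ makes $\psi$ independent of $x$. Here $x^+=1$, the hole remains free, and all further variables are 0.

**Lemma 3.2** *Let $x,y$ be distinct active variables of the same type. If $y$ does not kill $x$, then $x^+$ occurs in $\psi$ and $\mathrm{lca}(x,y)=\mathrm{lca}(x,x^+)$.*

**Proof**. Let $v=\mathrm{lca}(x,y)$, and let $a$ and $b$ be the children of $v$ leading to $x$ and $y$, respectively. We identify a child with its subtree. Suppose the conclusion fails. Then $x^+$ lies in no child of $v$ other than possibly $a$.

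Set all variables except $x,x^+,y,y^+,w$ to 0. The values of the children other than $a$ are then determined by $(y,y^+,w)$. Given these values, the gate $v$ is either a constant or the identity as a function of its input $a$. Call $v$ *closed* in the first case. It suffices to find values of $y,y^+$ for which $v$ is closed for both values of $w$, since then $y$ kills $x$.

The gate $v$ is closed for some triple $(y_0,1,w_0)$. Otherwise, for $y^+=1$, its value would always equal that of $a$, and $\psi_y$ would not depend on $y$. If the hole lies in no child of $v$ other than $a$, then $w_0$ is irrelevant and we are done. The hole cannot lie in a child different from both $a$ and $b$. Indeed, we would have $v=\mathrm{lca}(x,w)=\mathrm{lca}(y,w)$, and equality of types would give $a=b$.

It remains to treat the case that the hole lies in $b$. Under the assignment defining $\psi_y$, the output of $\psi$ is a nonconstant positive function of the value of $b$. Hence $b$ computes $\psi_y$ when $y^+=1$.

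Case 1: $\psi_y$ is a literal. For $y^+=1$, the value of $b$ does not depend on $w$. So $w_0$ is again irrelevant.

Case 2: $\psi_y=\ell'\vee w$, and therefore $\psi_x=\ell\vee w$. Under the assignment defining $\psi_x$, the node $v$ computes $\ell\vee w$, by the argument just used for $b$. Thus $a$ takes both values as $x$ varies, and $b$ computes $w$. Taking $w=1$, we see that $v$ is closed whenever $b$ has value 1 and the children other than $a,b$ have the values they take for $y^+=0$.

Now choose $y$ so that $\ell'=1$. Set $y^+=1$ if $y^+$ lies in $b$, and $y^+=0$ otherwise. Then $b$ has value 1 for both values of $w$, and the remaining children have the required values. So $v$ is closed.

Case 3: $\psi_y=\ell'\wedge w$. This is Case 2 with the values $\ell'=0$ and $b=0$ in place of $\ell'=1$ and $b=1$. $\Box$

For an active variable $x$, let $t(x)$ be the depth of $\mathrm{lca}(x,x^+)$, or 0 if $x^+$ does not occur.

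**Corollary 3.3** *Among distinct active variables of one type, the following hold.*

(i) *Of any two variables, at least one kills the other.*

(ii) *If $y$ does not kill $x$, and $z$ kills neither $x$ nor $y$, then $t(x)<t(y)$.*

**Proof**. The equalities $\mathrm{lca}(x,x^+)=\mathrm{lca}(x,y)=\mathrm{lca}(y,y^+)$ cannot both hold, since by equality of types $x$ and $y$ would lie in the same child of this node. With Lemma 3.2, this gives (i).

In (ii), let $v=\mathrm{lca}(x,x^+)$. Lemma 3.2 gives $\mathrm{lca}(x,y)=\mathrm{lca}(x,z)=v$ and $\mathrm{lca}(y,y^+)=\mathrm{lca}(y,z)$. The last node lies in the subtree of $v$, and it differs from $v$ by the first observation. $\Box$

**Pairs at all scales.** Within one block, a decoy must come after the pivot. Part (i) is thus not sufficient, as the earlier variable might always be the killer. The next lemma excludes this when $t$ has few values.

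A *random split pair* $(p,r)$ is drawn by choosing a level $i\in\{1,\ldots,L\}$, a dyadic interval $I$ of that level, and positions $p\in I^-$ and $r\in I^+$, all uniformly.

**Lemma 3.4** *Let $Y\subseteq\{0,\ldots,m-1\}$ satisfy $|Y|\ge\alpha m$, and let $t:Y\to\{0,\ldots,D-1\}$. Suppose that $R\subseteq Y\times Y$ contains at least one of $(p,r),(p,u),(r,u)$ for all $p<r<u$ in $Y$ with $t(p)\ge t(r)$. Then a random split pair lies in $R$ with probability at least $\alpha^3/96$.*

**Proof**. Color each $p\in Y$ by $t(p)$, and give all other positions one additional color. For a dyadic interval $I$, let $P_I$ be the distribution of colors in $I$, and let $\sigma(I)=|Y\cap I|/|I|$. Let $\varepsilon(I)$ be the total variation distance between $P_{I^-}$ and $P_{I^+}$. Each of these has distance $\varepsilon(I)/2$ from $P_I$.

Let $H$ denote entropy to base $e$. The quantity

$$H(P_I)-\tfrac12H(P_{I^-})-\tfrac12H(P_{I^+})$$

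is the mean Kullback–Leibler divergence of $P_{I^-}$ and $P_{I^+}$ from $P_I$. By Pinsker's inequality, a divergence is at least twice the squared total variation distance. So this quantity is at least $\varepsilon(I)^2/2$.

Let $\xi$ be a uniform position, and let $I_i$ be the dyadic interval of level $i$ containing $\xi$. The expected entropy differences telescope, which gives $\sum_{i=1}^L\mathbf E\,\varepsilon(I_i)^2\le2\ln(D+1)\le 4\log D$. Since $L\ge K\log D$, a uniform level $i$ satisfies

$$\mathbf E\,\varepsilon(I_i)\le\sqrt{4/K}\le\alpha^3/64.\tag{3.2}$$

Now choose $\xi$ and two levels $i,j$ independently and uniformly. Then choose $p\in I_i^-$, $r\in I_i^+$ and $u\in I_j^+$ independently and uniformly. Let $E$ be the event that $i<j$ and $\xi\in I_j^-$. It implies $p<r<u$. Let $E'$ be the event that $E$ holds, $p,r,u\in Y$, and $t(p)\ge t(r)$.

Two independent uniform points of $I_i$ both lie in $Y$, with the first value of $t$ at least the second, with probability at least $\sigma(I_i)^2/2$. For $p$ and $r$, this probability changes by at most $\varepsilon(I_i)$. Hence

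$$\Pr[E']\ge\tfrac12\,\mathbf E\big[\mathbf 1_E\,\sigma(I_i)^2\sigma(I_j^+)\big]-\mathbf E\,\varepsilon(I_i).$$

Condition on levels $i<j$ and on $I_j=J$. Then $\xi\in J^-$ has probability $1/2$. Given this event too, the mean of $\sigma(I_i)^2$ is at least $\sigma(J^-)^2$. Moreover,

$$\sigma(J^-)^2\sigma(J^+)\ge\sigma(J)^3-\tfrac32\varepsilon(J),$$

because each factor lies in $[0,1]$ and is within $\varepsilon(J)/2$ of $\sigma(J)$. For every fixed $j$, convexity gives $\mathbf E\,\sigma(I_j)^3\ge\alpha^3$. Using $\Pr[i<j]\ge1/4$ and (3.2), we obtain

$$\Pr[E']\ge\frac{\alpha^3}{16}-\Big(1+\frac38\Big)\frac{\alpha^3}{64}\ge\frac{\alpha^3}{32}.$$

Let $\kappa$ be the probability that a random split pair lies in $R$. The pair $(p,r)$ is a random split pair. Given $i<j$ and $I_j=J$, the probability that $E$ holds and $p$ equals a specified point of $J^-$ is at most $1/|J^-|$. Since $u$ is independent and uniform in $J^+$, we get $\Pr[E\text{ and }(p,u)\in R]\le\kappa$. The same holds for $(r,u)$. On $E'$, one of the three pairs lies in $R$. Thus $3\kappa\ge\alpha^3/32$. $\Box$

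### 3.3 Shrinkage

We first consider pieces whose size is a small constant fraction of $m$.

**Lemma 3.5** *Let $\psi$ be a piece of size $s\le m/16$. Then $\Delta(\psi)\ge-3\tau s$. If also $s\ge\theta m$, then $\Delta(\psi)\ge\tau s/8$.*

**Proof**. Let $V$ be the set of variables of $\psi$ other than the hole. For $x\in V$, let $W(x)$ be the sum of $\lambda^{\mathrm{depth}(u)}$ over its occurrences $u$. Call $x$ *heavy* if $W(x)\ge2$, and *light* otherwise. A light variable occurs exactly once, at depth less than $D$.

Removing constants shows that the *saving*

$$G=\sum_{x\in V\text{ live}}W(x)-\Phi_\rho(\psi)$$

is nonnegative. By the choice of the pivot probabilities and $\delta=\tau/2$,

$$\Delta(\psi)=\frac\tau2\sum_{x\text{ early}}W(x)-\frac{3\tau}2\sum_{x\text{ late}}W(x)+m\,\mathbf E\,G.$$

A given $x\in V$ is the only live variable of $V$ with probability at least

$$\frac{1-\tau}m\Big(1-\frac{(1+\tau)s}m\Big)\ge\frac1{2m}.$$

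In this event, (2.1) provides a reduct of potential at most $\lambda\le\sqrt2$. Its hole, if any, has depth at most 1, and a hole of $\psi$ has depth at least 1. For heavy $x$, the saving is then at least $W(x)/4$. So $x$ contributes at least $W(x)/8$ to $m\,\mathbf E\,G$.

Let $P$ be the probability that exactly one variable of $V$ is live, that it is light, and that the restricted piece does not depend on it. In this event $G\ge1$. Let $n_e$ and $n_l$ be the numbers of early and late light variables. Since $1/8-3\tau/2\ge1/16$,

$$\Delta(\psi)\ge\frac1{16}\sum_{x\text{ heavy}}W(x)+\frac\tau2\,n_e-3\tau n_l+mP.\tag{3.3}$$

This proves the first assertion.

Assume now that $s\ge\theta m$. If $n_l\le s/10$, then the first two terms of (3.3) sum to at least $(\tau/2)(s-n_l)$. Hence $\Delta(\psi)\ge(0.45-0.3)\tau s\ge\tau s/8$.

So let $n_l>s/10$. It suffices to show that the first or the last term of (3.3) is at least $4\tau s$. For the last term, $P\ge\tau/4$ is enough, since $s\le m/16$.

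Call a block *silent* if neither $\{z_p,z_{p+1}\}$ nor, when there is a decoy, $\{z_r,z_{r+1}\}$ meets $V$. All variables of $V$ in a silent block are set to 0. A fixed position is the pivot with probability at most $(1+\tau)/m$, and the same bound holds for the decoy. Thus any prescribed collection of blocks is entirely silent with probability at least $1-4(1+\tau)s/m\ge1/2$, independently of the other blocks.

At least one of the following three cases occurs.

Case 1: At least $s/30$ late light variables have a heavy successor. These successors are distinct, so the first term of (3.3) is at least $s/240\ge4\tau s$.

Case 2: For at least $s/30$ late light variables $x$, the function $\psi_x$ does not depend on $x$. For each such $x$, consider the event that $x$ is live, its block is in plain mode, and all other blocks are silent. These events are disjoint, are counted in $P$, and have probability at least $1/(6m)$ each. Hence $mP\ge s/180\ge4\tau s$.

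Case 3: At least $s/30$ late light variables are active. Among them is a set $X$ of variables of one type with

$$|X|\ge\frac{\theta m}{180(q+1)^2}=2\alpha m.$$

Suppose first that no block contains more than half of $X$. Then at least $|X|^2/4\ge\alpha^2m^2$ unordered pairs from $X$ lie in different blocks. By Corollary 3.3(i), each can be ordered as $(x,y)$ so that $y$ kills $x$. For such a pair, consider the following independent conditions.

- The variable $x$ is live, and its block is in plain mode. This has probability at least $1/(3m)$.
- The block of $y$ has a pivot $p\le m/2-2$ with $z_p,z_{p+1}\notin V$. There are at least $m/2-1-2s\ge m/3$ such positions, so the probability is at least $1/4$.
- The block of $y$ is in far mode, its decoy is the position of $y$, and the two random bits form a killing assignment. This has probability at least $1/(12m)$.
- All other blocks are silent. This has probability at least $1/2$.

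The resulting events are disjoint for different pairs and are counted in $P$. Therefore $P\ge\alpha^2/288\ge\tau/4$.

Otherwise, one block contains at least $\alpha m$ variables of $X$. Let $Y$ be the set of their positions. Let $R$ consist of the pairs $p<r$ in $Y$ such that $z_r$ kills $z_p$. These variables are light, so $t$ takes values in $\{0,\ldots,D-1\}$. By Corollary 3.3(ii), Lemma 3.4 applies.

For a uniform pivot in near mode, the event $p<r$ has probability $1/2$, and given this event, $(p,r)$ is a random split pair. Positions in $Y$ are late, so their actual pivot probabilities are at least $1/m$. Also, $(p,r)\in R$ implies $r\ge p+2$, since the two positions have equal parity. Requiring near mode, $(p,r)\in R$, a killing assignment, and silence of the other blocks, we obtain

$$P\ge\frac13\cdot\Big(\frac12\cdot\frac{\alpha^3}{96}\Big)\cdot\frac14\cdot\frac12=\frac{\alpha^3}{4608}\ge\frac\tau4.\qquad\Box$$

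We next pass from pieces to whole formulas. Let $B=m/(16(q+1))$, and note that $B>1$.

**Lemma 3.6** *Every $q$-formula $\varphi$ of size at least $B$ satisfies $\Delta(\varphi)\ge\tau B/8$. In particular,*

$$\mathbf E\,\Phi_\rho(\varphi)\le\frac{1-\delta}m\,\Phi(\varphi).$$

**Proof**. We have $\theta m=B/(24q)$. Thus, by Lemma 3.5, a piece of size at most $(q+1)B$ has surplus at least $-\tau B/(8q)$. If its size is also at least $B$, then its surplus is at least $\tau B/8$.

We use induction on the size of $\varphi$. Call a node *large* if its subformula has size at least $B$. Start at the root. As long as the current node has exactly one large child and fewer than $B$ leaves lie outside its subformula, move to that child.

Let $v$ be the node where this walk stops, and write $\varphi=\psi[\chi]$, where $\chi$ is the subformula at $v$. Each move adds fewer than $(q-1)B$ outside leaves, so $\psi$ has size less than $qB$.

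Case 1: $\psi$ has size at least $B$. Then $\Delta(\psi)\ge\tau B/8$, and $\Delta(\chi)\ge0$ by induction. The claim follows from (3.1).

Case 2: $\psi$ has size less than $B$, and $v$ has no large child. Then $\varphi$ has size less than $(q+1)B$, and the first paragraph applies to $\varphi$ itself.

Case 3: $\psi$ has size less than $B$, and $v$ has at least two large children. Apply induction to the large children and the first paragraph to the others. The surpluses of the children sum to at least $\tau B/4-(q-2)\tau B/(8q)$, which is positive. As $\lambda\ge1$, (3.1) gives

$$\Delta(\varphi)\ge\frac{\tau B}4-(q-1)\frac{\tau B}{8q}\ge\frac{\tau B}8.\qquad\Box$$

**Proof (of Theorem 3.1)**. Let $\varphi$ be a $q$-formula for $f_{m,h}$ of size $s$ and depth $d$. Since $s\ge m\ge B$, Lemma 3.6 provides a restriction and a reduct of potential at most $(1-\delta)\Phi(\varphi)/m$. After changing names and polarities, this reduct represents $f_{m,h-1}$.

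After $h$ such steps we have a formula for a single variable, whose potential is at least 1. Hence

$$s\,2^{d/D}\ge\Phi(\varphi)\ge m^h(1-\delta)^{-h}\ge m^h2^{\delta h}.\qquad\Box$$

## 4 The Cost of Balancing

We now state the tradeoff in terms of size and depth alone. The real parameter $C$ may depend on $n$.

**Theorem 4.1** *For every $q\ge2$ there is $c\in(0,1)$ such that the following hold for all $n\ge2$.*

(i) *For every $C\ge2$ there is a read-once function $g_{n,C}$, depending on $n$ variables, for which every $q$-formula of depth at most $C\log n$ has size at least $\frac12n^{1+c/\log C}$.*

(ii) *For every $C\ge64$, each $q$-formula of size at most $n$ is equivalent to a $q$-formula of depth at most $C\log n$ and size at most $2n^{1+2/\log C}$.*

Part (ii) is the known direction [5, 1]. We include a short proof, in order to cover all $q$ and all $C$.

**Proposition 4.2 (cf. [5, 1])** *Let $b\ge2$ and $j\ge0$ be integers. A $q$-formula of size at most $b^j$ is equivalent to a $q$-formula of depth at most $3bj$ that uses each original leaf at most $2^j$ times.*

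**Proof**. Fix $t\ge1$. We claim that a $q$-formula $\varphi$ of size $s$ can be rewritten as a tree of positive gates of fan-in at most $q$ and depth at most $3s/t$, whose inputs are $q$-formulas of size at most $t$. Moreover, each leaf of $\varphi$ is used at most twice.

This is trivial for $s\le t$. Otherwise, walk down from the root, always to a largest child. Let $v$ be the last node with at most $t$ leaves outside its subformula $\chi$. Write $\varphi=\psi[\chi]$. Since $\psi$ is positive in its hole,

$$\varphi\equiv\psi[0]\vee(\psi[1]\wedge\chi).$$

Both $\psi[0]$ and $\psi[1]$ have size at most $t$. If $v$ is a leaf, we are done. Otherwise, every child of $v$ has size less than $s-t$. Induction on the children gives depth at most $3+3(s-t)/t=3s/t$, which proves the claim.

The proposition follows by induction on $j$, using the claim with $t=b^{j-1}$. $\Box$

**Proof (of Theorem 4.1)**. For (ii), let $b=\lfloor C/6\rfloor\ge\sqrt C$ and $j=\lceil\log n/\log b\rceil\le2\log n$. Proposition 4.2 gives depth at most $C\log n$ and size at most $2^jn\le2n^{1+2/\log C}$.

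For (i), take $\delta$ and $K$ from Theorem 3.1. Fix an integer $a\ge4$ with $2^{a/2-1}\ge4K/\delta$, and let $c=\delta/(8Ka)$. Put

$$j=\lceil a\log C\rceil\le2a\log C,\qquad D=2^j,\qquad m=D^K,\qquad h=\Big\lfloor\frac{\log n}{Kj}\Big\rfloor .$$

If $h=0$, then $n^{c/\log C}\le2$, and the disjunction of $n$ variables will do.

Let $h\ge1$, so that $\log n\le2Kjh$. Since $j\ge4$,

$$D/j\ge2^{j/2}\ge C^{a/2}\ge4KC/\delta .$$

Therefore $d\le C\log n$ implies $d/D\le\delta h/2$. By Theorem 3.1, formulas of this depth for $f_{m,h}$ have size at least $m^h2^{\delta h/2}$.

Let $g_{n,C}$ be the disjunction of $\lfloor n/m^h\rfloor$ copies of $f_{m,h}$ on disjoint variables, together with the remaining variables. Each copy is obtained from $g_{n,C}$ by fixing all variables outside it. By Lemma 2.1, a formula of depth at most $C\log n$ for $g_{n,C}$ thus has at least $m^h2^{\delta h/2}$ leaves on the variables of each copy. Its size is at least

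$$\frac n2\,2^{\delta h/2}\ge\frac n2\,n^{\delta/(4Kj)}\ge\frac12n^{1+c/\log C}.\qquad\Box$$

A read-once function becomes positive after negating some variables, and Proposition 4.2 introduces no negations. Hence the same tradeoff holds for monotone formulas. Unbounded fan-in for $\wedge$ and $\vee$ does not avoid the lower bound either.

**Corollary 4.3** *Let $C\ge2$. A formula for $g_{n,C+2}$ with negations and unbounded fan-in $\wedge$ and $\vee$ gates, of depth at most $C\log n$, has size at least $\frac12n^{1+c/\log(C+2)}$. Here $c$ and $g_{n,C+2}$ are those for $q=2$.*

**Proof**. We may assume that the size is at most $n^2$, and that constants have been removed. Consider a gate whose inputs have sizes $s_i$ with sum $s$. By Kraft's inequality, it can be replaced by a binary tree with input $i$ at depth at most $\lceil\log(s/s_i)\rceil$. The logarithms telescope along each path. So the size is unchanged, and the new depth is at most $(C+2)\log n$. $\Box$

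The function in Theorem 4.1(i) depends on $C$. One sequence of functions is hard for all constants simultaneously. In the remaining statements, $q$ is fixed.

**Corollary 4.4** *There are read-once functions $g_n$ of at most $n$ variables such that, for each constant $C\ge2$, their $q$-formulas of depth at most $C\log n$ have size $\Omega(n^{1+c/\log(4C)})$. The implied constant may depend on $C$.*

**Proof**. Let $n_i=\lfloor n/2^i\rfloor$. Let $g_n$ be the disjunction, on disjoint variables, of the functions $g_{n_i,2^i}$ for all $i\ge1$ with $n_i\ge2$. Given $C$, take $i=\lceil\log(2C)\rceil\le\log(4C)$. For large $n$ we have $C\log n\le2^i\log n_i$, and Theorem 4.1(i) applies to the subfunction $g_{n_i,2^i}$. $\Box$

We also obtain a bound on depth which makes no assumption on size.

**Corollary 4.5** *Every circuit of unate gates of fan-in at most $q$ for the read-once function $g_{n,2}$ has depth at least $(1+c)\log_qn-1$.*

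**Proof**. A circuit of depth $d$ unfolds into a formula of depth $d$ and size at most $q^d$. So either $d>2\log n$ or $q^d\ge\frac12n^{1+c}$. Both alternatives imply the bound. $\Box$

In particular, De Morgan depth is not always $(1+o(1))$ times the logarithm of De Morgan formula size. Next we consider the product of size and depth, which is the measure studied in [8, 9].

**Corollary 4.6** *Every $q$-formula of size $n$ has an equivalent $q$-formula whose size times depth is at most $n2^{O(\sqrt{\log n})}$. For some read-once functions of $n$ variables, this product is at least $n2^{\Omega(\sqrt{\log n})}$ for all $q$-formulas.*

**Proof**. Let $C=2^{\sqrt{\log n}}$, with $n$ large. The upper bound follows from Theorem 4.1(ii). A formula for $g_{n,C}$ either has depth greater than $C$ and size at least $n$, or has size at least $\frac12n2^{c\sqrt{\log n}}$. $\Box$

Finally, we return to formulas that read each variable a bounded number of times.

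**Corollary 4.7** *Let $k\ge2$ be a constant. Every read-once function of $n$ variables has a read-$k$ De Morgan formula of depth $O(n^{1/\lfloor\log k\rfloor})$. For all large $n$, some such function has no read-$k$ $q$-formula of depth at most $n^{c/\log(4k)}$.*

**Proof**. For the upper bound, use Proposition 4.2 with $j=\lfloor\log k\rfloor$ and $b=\lceil n^{1/j}\rceil$. For the lower bound, let $C=n^{c/\log(4k)}$. By Theorem 4.1(i), a formula of depth at most $C$ for $g_{n,C}$ has size at least $2kn$, so it is not read-$k$. $\Box$

## 5 Conclusion

A single 1-decision list can be balanced at the price of a logarithmic factor in size. We have seen that, over unate gates of bounded fan-in, nested lists are as hard to balance as any formula, up to the constant in the exponent. Logarithmic depth costs a polynomial factor, and size $n^{1+\varepsilon}$ requires depth $2^{\Omega(1/\varepsilon)}\log n$ in the worst case.

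Several questions are left open. The first concerns bases that contain $\oplus$, and likewise arithmetic formulas over fields. Our proof does not cover them. Lemma 3.2 fails there, since no value of one input makes an exclusive-or gate ignore the other.

The second concerns constants. Our value of $c$ is very small. It would be interesting to find the best constant in the exponent $1+\Theta(1/\log C)$ as $C$ grows. One would also like to know the largest asymptotic ratio of De Morgan depth to the logarithm of formula size, which exceeds 1 by Corollary 4.5. In both cases, we do not know whether the answer differs from that for monotone formulas.
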